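\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\proof}{{\noindent \bf Proof. }}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\D}{{\cal D}}
\newcommand{\G}{{\cal G}}
\newcommand{\HH}{{\cal H}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\varepsilon}

\title{\bf HOW MANY ORIENTATIONS OF A PATH CAN SHARE A PERMUTATION CODE?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gargano--K\"orner--Vaccaro theorem on families of digraphs is known to fail
for permutation capacity when the family consists of all the orientations of
the path. We ask whether a few orientations can already cause this failure,
and show that they cannot. For fixed $\eps>0$, any $n^{1-\eps}$ orientations of
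the $n$--vertex path have a common permutation code whose size is within a
factor $2^{o(n)}$ of the smallest of their individual optima. The same holds
in every hyperfinite class of graphs, such as the planar graphs of bounded
degree. For connected bipartite graphs of bounded degree in such a class, it
takes exponentially many orientations to bring the common codes down to the
size allowed by all the orientations together.
\end{abstract}

\section{A puzzle for several players}

Each of $k$ players draws an arrow between $a$ and $a+1$, in a direction of her
choice, for every $a<n$. She accepts a list of permutations of $[n]$ if for
every ordered pair of them there is a position where the first shows the tail
and the second the head of one of her arrows. Is there a single list, accepted
by everybody, that is about as long as the longest list the most demanding
player would accept on her own? It is known that the answer is no if all the
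$2^{n-1}$ possible players take part. We will see that it is yes for two
players, for any fixed number of players, and even for $n^{1-\eps}$ of them.
The proof does not need to know how long the best lists are, which is
itself an open problem.

\section{Background for the information theorist}

Gargano, K\"orner and Vaccaro \cite{GKV} proved that, within any fixed type, the
Sperner capacity of a finite family of digraphs on a common finite vertex set
is the smallest of the capacities of its members. Nayak and Rose \cite{NR} used
this to find the zero--error capacity of a compound channel whose state is
known to neither party. The permutations of $[n]$ all have the same type, so
the analogous statement for permutations is that a family of digraphs has the
capacity of its worst member.

Cohen, Fachini and K\"orner \cite{CFK} introduced the permutation capacity of
digraphs, following the undirected problem of \cite{KM}. They made a conjecture
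which would refute this statement for the infinite family of all oriented
paths. The refutation was achieved by Brightwell, Cohen, Fachini, Fairthorne,
K\"orner, Simonyi and T\'oth \cite{B}. Every oriented path has capacity at least
$\log\phi\approx0.694$, where $\phi=(1+\sqrt5)/2$, while all of them together
have capacity at most $\log(\pi/2)\approx0.651$.

This leaves open whether the failure is caused by the use of permutations or by
the size of the family. We have not found the question in the literature. For a
fixed number of periodic orientations one can answer it by applying \cite{GKV}
to blocks. In general the channels are not stationary, and we let their number
grow with the block length. For this we prove a quantitative coding lemma,
Proposition~\ref{prop:sphere}, which may be useful for other compound channels.

\section{Codes for families of digraphs}

Our digraphs have no loops but may have opposite arcs. Logarithms are binary.
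A {\em word} for a finite digraph $D$ puts its vertices into distinct positions
from $\N$ and leaves the other positions blank. It is a {\em permutation} if it
occupies the first $|V(D)|$ positions. We write $x\to_D y$ if
$(x(i),y(i))\in E(D)$ for some position $i$. A set of words is a
{\em $D$--code} if $x\to_D y$ for every ordered pair of distinct members.

Let $N(D)$ be the largest size of a $D$--code of permutations. Let
$\kappa(D)\ge N(D)$ be the largest size of a $D$--code of arbitrary words; this
is the directed form of the parameter of \cite{KMS}. For a nonempty family $\D$
of digraphs on one vertex set, $N(\D)$ is the largest size of a set of
permutations that is a $D$--code for every $D\in\D$. Clearly
$N(\D)\le\min_{D\in\D}N(D)$.

For a family $\G$ of digraphs on $\N$, let $\G[n]$ consist of their
restrictions to $[n]$, and put
$$R(\G)=\liminf_{n\to\infty}\frac1n\log N(\G[n]),\qquad R(G)=R(\{G\}).$$
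When the limit exists, $R(G)$ is the permutation capacity of \cite{CFK}.

A {\em digraph on} a graph $H$ has vertex set $V(H)$, and each of its arcs joins
two vertices adjacent in $H$. A class $\HH$ of finite graphs is
{\em hyperfinite} \cite{E} if for every $\gamma>0$ there is an $m$ such that
each $H\in\HH$ can be cut into components of at most $m$ vertices by deleting at
most $\gamma|V(H)|$ edges. Examples are the paths, the grids of fixed dimension
and, by \cite{LT}, the planar graphs of bounded degree.

Our main result, Theorem~\ref{thm:main}, says that any $n^{1-\eps}$ digraphs on
an $n$--vertex graph from a hyperfinite class satisfy
$$N(\D)=2^{-o(n)}\min_{D\in\D}N(D).$$
In particular, {\em every finite family $\G$ of orientations of the infinite
path has}
$$R(\G)=\min_{G\in\G}R(G).$$
For larger families we prove less. Any $2^{o(n)}$ orientations of the path
still share a code of size $\phi^{n-o(n)}$, while some $2^{\eps n}$ orientations
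violate the main estimate. We do not know whether that estimate holds for all
subexponential families.

We need two simple facts about $\kappa$. Their undirected forms go back to
\cite{KMS}; see also \cite{GKZ}.

\begin{lem}\label{lem:cut}
Let $D'$ arise from $D$ by deleting the arcs between $e$ pairs of vertices and
then some isolated vertices. Then $\kappa(D')\le\kappa(D)\le4^e\kappa(D')$. In
particular $\kappa$ is finite.
\end{lem}

\proof
Isolated vertices play no role, and the first inequality is clear. For the
second, it suffices to treat one pair $\{a,b\}$. Colour the positions red and
blue at random. Keep those words of a $D$--code that have $a$ in a red position
and $b$ in a blue one. On average a quarter of the words are kept, and they
form a $D'$--code. Finally, a digraph without arcs has $\kappa=1$.
\qed

\begin{lem}\label{lem:blank}
For every finite digraph $F$ with at least one vertex there is an $r$ such that
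$N(D)\ge\kappa(F)^{q-r}$ whenever $D$ contains $q\ge r$ vertex--disjoint copies
of $F$.
\end{lem}

\proof
Take an optimal $F$--code, and choose $r$ so that it uses only the first $r$
positions. Start with $|V(D)|$ free positions. For each of the first $q-r$
copies of $F$ in turn, choose a codeword and write it into the first $r$
positions that are still free, its blanks remaining free. There is always room,
since $r$ copies have not been placed. At the end, fill in the remaining
vertices arbitrarily. Two sequences of choices use the same $r$ positions at
the first copy where they differ. Hence the resulting permutations form a
$D$--code.
\qed

\section{Robust difference and volume}

Following \cite{CFK}, call two permutations $x,y$ of $V(H)$ {\em robustly
$H$--different} if there are positions $i,j$ with $x(i)=y(j)$, $x(j)=y(i)$ and
$\{x(i),x(j)\}\in E(H)$. Let $NN(H)$ be the largest size of a set of pairwise
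robustly $H$--different permutations. If $x,y$ are not robustly different, we
can orient $H$ against all the pairs $(x(i),y(i))$. Thus, as in \cite{B},
$NN(H)=N(\D)$ for the family $\D$ of all orientations of $H$.

We will compare this number with two others. Let $P_n$ be the path on $n$
vertices.

\begin{defi}
For a finite graph $G$, let $\vol(G)$ be the volume of the polytope
$$K(G)=\{z\in[0,1]^{V(G)}:\ z_a+z_b\le1\ \hbox{for all}\ ab\in E(G)\}.$$
A set of permutations of $V(G)$ is {\em orderable} if for every orientation $D$
of $G$ it has a linear order in which $x\to_D y$ whenever $x$ precedes $y$. Let
$\tau(G)$ be the largest size of an orderable set. For the graph with no
vertices, $\vol=\tau=1$.
\end{defi}

Suppose that $G$ is bipartite with classes $A$ and $B$. Replacing $z_b$ by
$1-z_b$ for $b\in B$ shows that $\vol(G)$ is the probability that, in a random
order of $V(G)$, every edge has its end in $A$ before its end in $B$. So
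$\vol(P_n)$ is the proportion of alternating permutations. In particular
$\vol(P_4)=5/24$ and $\vol(P_n)=(2/\pi)^{n+o(n)}$; see \cite{St}. The next lemma
uses the idea behind the bound $\log(\pi/2)$ of \cite{B}.

\begin{lem}\label{lem:upper}
If $G$ arises from a bipartite graph $H$ by deleting $e$ edges, then
$NN(H)\le2^e/\vol(G)$.
\end{lem}

\proof
Take a pairwise robustly different set and order the positions at random. Keep
the permutations in which every edge of $G$ has its end in $A$ first. The
expected proportion kept is $\vol(G)$. Two robustly different permutations put
the ends of some edge in opposite orders. For two kept permutations this must
be a deleted edge, so at most $2^e$ are kept.
\qed

The parameter $\tau$ satisfies
\begin{align}
\tau(G)&\ge\tau(G-a)&&\hbox{for }a\in V(G),\label{eq:t1}\\
\tau(G)&\ge\tau(G-a)+\tau(G-b)&&\hbox{for }ab\in E(G),\label{eq:t2}\\
\tau(G_1\sqcup G_2)&\ge\tau(G_1)\tau(G_2).\label{eq:t3}
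\end{align}
For (\ref{eq:t1}), prefix $a$ to every member of an orderable set for $G-a$. For
(\ref{eq:t2}), do this for both $a$ and $b$, and list first the permutations
beginning with the tail of the arc between them. For (\ref{eq:t3}), concatenate
and order lexicographically. The recursion (\ref{eq:t2}) is the one behind the
known Fibonacci bounds, and its undirected form appears in \cite{GKZ}. By
induction it gives $\tau(P_4)\ge5$ and $\tau(P_m)\ge\phi^{m-1}$.

The inequality $\phi>\pi/2$, on which the result of \cite{B} rests, has a
geometric counterpart for every graph. We borrow the pyramid argument of Meyer's
proof \cite{M} of Saint Raymond's inequality for the volume product.

\begin{lem}\label{lem:vol}
Let $G$ have degrees at most $\Delta$, and let $p_4(G)$ be the number of its
induced copies of $P_4$. Then
$$\tau(G)\,\vol(G)\ge(25/24)^{p_4(G)/16^\Delta}.$$
\end{lem}

\proof
Write $\mu=\tau\cdot\vol$ and $n=|V(G)|\ge1$. By (\ref{eq:t1}) and
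(\ref{eq:t2}), the point $z$ with $z_a=\tau(G-a)/\tau(G)$ lies in $K(G)$. The
face of $K(G)$ on which the $a$'th coordinate vanishes is a copy of $K(G-a)$.
The $n$ pyramids with apex $z$ over these faces lie in $K(G)$ and have disjoint
interiors. Hence $\vol(G)\ge\frac1n\sum_a z_a\vol(G-a)$, that is,
$$\mu(G)\ge\frac1n\sum_a\mu(G-a).$$
By iteration, $\mu(G)$ is at least the average of $\mu$ over the induced
subgraphs of any given order. Taking order zero shows that $\mu\ge1$ for every
graph. It also follows that $\mu(G)\ge{\mathbb E}\,\mu(G[S])$ for a uniformly
random subset $S$ of $V(G)$.

Let $X$ count the components of $G[S]$ isomorphic to $P_4$. By (\ref{eq:t3}),
$\mu(G[S])\ge(25/24)^X$. An induced $P_4$ and its neighbours comprise at most
$4\Delta$ vertices, so ${\mathbb E}X\ge p_4(G)/16^\Delta$. Now apply Jensen's
inequality.
\qed

\section{Constructions}

Suppose that each of $k$ players has divided the possible contents of every
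block into $Q$ codes of her own. Prescribing the code in each of $T$ blocks
costs a factor $Q^T$ for one player, and $Q^{kT}$ if we do it for all of them.
Our first proposition serves all the players for nearly the price of one.

The idea of linking blocks so that one player reads them forwards and another
backwards comes from \cite{GKV}; see \cite{Si} for its use in source coding. We
put the blocks on a lattice and give each player her own direction of reading.
The directions come from lattice points on a sphere, as in Behrend's
construction \cite{Be}.

\begin{prop}\label{prop:sphere}
For every $0<\eps<1$ there are $\delta>0$ and $T_0$ with the following property.
Let $T\ge T_0$ and $k\le T^{1-\eps}$. Let $W_1,\dots,W_T$ be finite sets, let $Q$
be a positive integer, and let $h_{j,t}:W_t\to\Z_Q$ be arbitrary maps, for
$j\in[k]$ and $t\in[T]$. Then $W_1\times\dots\times W_T$ can be partitioned into
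at most $Q^{T+T^{1-\delta}}$ classes so that, for any two distinct members $x,y$
of a class and every $j$, there is a $t$ with
$$x_t\ne y_t\quad\hbox{and}\quad h_{j,t}(x_t)=h_{j,t}(y_t).$$
\end{prop}

\proof
Fix an integer $d\ge3$ with $(1-\eps/2)(1-2/d)>1-\eps$. Put
$M=\lceil T^{1/d}\rceil$ and $r=\lceil M^{1-\eps/2}\rceil$. The squared norm takes
at most $dr^2$ values on $[r]^d$, and $r^{d-2}/d\ge k$ for large $T$. So there are
distinct points $p_1,\dots,p_k\in[r]^d$ of equal norm. They satisfy
\begin{equation}\label{eq:convex}
\langle p_i-p_j,\,p_j\rangle<0\qquad\hbox{for }i\ne j.
\end{equation}
Index the blocks by a $T$--element subset $I$ of $[M]^d$. For $c\in\Z^d$ define
$$s_c(x)=\sum_{i:\ c+p_i\in I}h_{i,\,c+p_i}(x_{c+p_i})\ \in\ \Z_Q .$$
The number of $c$ for which this sum is nonempty is at most
$$(M+r)^d=T\bigl(1+O(M^{-\eps/2})\bigr)\le T+T^{1-\delta},$$
where $\delta=\eps/(3d)$ and $T$ is large. Partition the product according to
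the values of all the $s_c$.

Let $x\ne y$ be in the same class and fix $j$. Among the $t\in I$ with
$x_t\ne y_t$, choose one minimizing $\langle t,p_j\rangle$, and put $c=t-p_j$. For
$i\ne j$ we have $\langle c+p_i,p_j\rangle<\langle t,p_j\rangle$ by
(\ref{eq:convex}). Hence $x$ and $y$ agree in block $c+p_i$ whenever
$c+p_i\in I$. The equation $s_c(x)=s_c(y)$ therefore reduces to
$h_{j,t}(x_t)=h_{j,t}(y_t)$.
\qed

To use this, we must know that short blocks carry codes of nearly optimal rate,
uniformly over all the digraphs in question. Fix $m$, and let $F_1,\dots,F_s$ be
all the digraphs on $[m]$. For a vector $u$ of $s$ nonnegative integers, let
$F^u$ be the disjoint union of $u_i$ copies of each $F_i$. Write $\|\cdot\|$ for
the $\ell_1$ norm.

\begin{lem}\label{lem:profile}
For every $m$ and $\eta>0$ there is a $B$ such that, if $\|u\|,\|v\|\ge B$ and
$\bigl\|\,u/\|u\|-v/\|v\|\,\bigr\|\le1/B$, then
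$$\frac{\log N(F^v)}{\|v\|}\ge\frac{\log\kappa(F^u)}{\|u\|}-\eta.$$
\end{lem}

\proof
Put $f(u)=\log\kappa(F^u)$. Lemma~\ref{lem:cut} gives
$|f(u)-f(u')|\le m^2\|u-u'\|$, and so $0\le f(u)\le m^2\|u\|$.

If the lemma fails, there is a sequence of counterexamples $(u,v)$ along which
$\|u\|,\|v\|\to\infty$, both normalized vectors tend to the same limit $p$, and
$f(u)/\|u\|$ tends to some $\rho$. Along it,
$\limsup\log N(F^v)/\|v\|\le\rho-\eta$.

Write $a=\|u\|$ and $w=\lfloor ap\rfloor$, rounding each coordinate. Since
$\|w-u\|=o(a)$, we can fix one term of the sequence for which $w\ne0$ and
$f(w)\ge(\rho-\eta/2)a$. Keep these $a$ and $w$, and let $v$ run along the
sequence. As $w\le ap$ coordinatewise, $F^v$ contains $(1-o(1))\|v\|/a$ disjoint
copies of $F^w$. Lemma~\ref{lem:blank} gives
$$\liminf\frac{\log N(F^v)}{\|v\|}\ge\frac{f(w)}a\ge\rho-\frac\eta2,$$
a contradiction.
\qed

\begin{thm}\label{thm:main}
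Let $\HH$ be a hyperfinite class and $0<\eps<1$. For all large $n$, every
$n$--vertex graph $H\in\HH$ and every family $\D$ of at most $n^{1-\eps}$ digraphs
on $H$ satisfy
$$N(\D)\ge2^{-\eps n}\min_{D\in\D}\kappa(D)\ge2^{-\eps n}\min_{D\in\D}N(D).$$
\end{thm}

\proof
Put $\eta=\eps/6$. All implied constants depend only on $\HH$ and $\eps$.

We first cut $H$ into pieces of equal size. Delete at most $\eta n$ edges so that
the components have at most $m_0$ vertices, where $m_0$ is a constant, and let
$m=m_0!$. Group components of equal size into {\em pieces} of exactly $m$
vertices. Fewer than $m_0m$ vertices are left over, and we set them aside. Put
$\ell=\lceil\log^2n\rceil$. Set aside fewer than $\ell$ pieces as well, so that
$T\ell$ pieces remain for an integer $T$. For large $n$ we have
$T\ge n/(2m\ell)$, and at most $2\eta n$ edges of $H$ do not lie inside a
remaining piece.

For $D\in\D$, the disjoint union of the digraphs it induces on the remaining
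pieces has the form $F^{u(D)}$, with $\|u(D)\|=T\ell$. By Lemma~\ref{lem:cut},
\begin{equation}\label{eq:Lambda}
\Lambda:=\min_{D\in\D}\log\kappa(F^{u(D)})\ \ge\ \min_{D\in\D}\log\kappa(D)-4\eta n.
\end{equation}

Next we form blocks that are typical for every $D$. Take $B$ from
Lemma~\ref{lem:profile}, and distribute the pieces at random into $T$ blocks of
$\ell$ pieces each. Let $v(D,t)$ count the digraphs $F_i$ that $D$ induces on the
pieces of block $t$. By Hoeffding's inequality for sampling without replacement
\cite{H},
$$\Pr\left(\left|\frac{v_i(D,t)}{\ell}-\frac{u_i(D)}{T\ell}\right|>\frac1{sB}\right)
\le2\exp\left(-\frac{2\ell}{s^2B^2}\right).$$
There are at most $sn^2$ triples $(i,D,t)$, so for large $n$ some distribution
avoids all these events. Fix it. Let $V_t$ be the vertex set of block $t$; it
has $b=m\ell$ elements. By Lemma~\ref{lem:profile}, for every $D$ and $t$ there is
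a $D[V_t]$--code of permutations of $V_t$ of size at least
$$K=2^{\Lambda/T-\eta\ell}.$$

Let $W_t$ be the set of all $b!$ permutations of $V_t$. Applying one permutation
of the positions to all the words of a code gives another code. A random such
translate contains a given member of $W_t$ with probability at least $K/b!$. If
$$Q=\left\lceil\frac{b!}{K}\ln b!\right\rceil+1,$$
the expected number of members missed by $Q$ independent translates is less than
one. So $W_t$ is covered by $Q$ codes for $D[V_t]$. Index them by $\Z_Q$, and let
$h_{D,t}(x)$ be the index of one that contains $x$. Since
$2^{-\eta\ell}\le K\le b!$, we have
$$\log Q\le\log b!-\log K+O(\log b)=O(b\log b).$$

For large $n$ we have $|\D|\le T^{1-\eps/2}$, so Proposition~\ref{prop:sphere}
applies. Let $C$ be the largest class it provides. Turn each member of $C$ into
a permutation of $V(H)$ by concatenating its blocks and appending the vertices
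set aside, in a fixed order. For any $D\in\D$, two distinct members of $C$ have
a block in which they are distinct words of the same $D[V_t]$--code. Thus $C$ is
a $D$--code for every $D\in\D$. Finally,
\begin{align*}
\log|C|&\ge T\log b!-(T+T^{1-\delta})\log Q\\
&\ge T\log K-O(T\log b)-O(T^{1-\delta}b\log b)\\
&\ge\Lambda-\eta n-o(n).
\end{align*}
Together with (\ref{eq:Lambda}), this proves the theorem.
\qed

Since $\eps$ may be decreased, the factor lost is $2^{o(n)}$. For a finite family
the minimum commutes with the lower limit. This gives
$R(\G)=\min_{G\in\G}R(G)$ for every finite family of oriented paths, periodic
or not.

We turn to larger families. Here we give up the unknown optimal codes and use
orderable sets. For a single orientation one would fix the value of a sum, as
is done for the thrupath in \cite{CFK}. We fix many sums approximately and make
up for this by a minimum distance.

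\begin{prop}\label{prop:many}
For every $m$ and $\eta>0$ there is a $c>0$ with the following property. Let $n$
be large, and let $G$ be an $n$--vertex graph whose components $G_1,\dots,G_r$
have at most $m$ vertices. Then every family $\D$ of at most $2^{cn}$
orientations of $G$ satisfies
$$N(\D)\ge2^{-\eta n}\prod_i\tau(G_i).$$
\end{prop}

\proof
Let $A_i$ be a largest orderable set for $G_i$, and regard $A=\prod_iA_i$ as a set
of permutations by concatenation. For $D\in\D$, let $\sigma_D(x)$ be the sum over
$i$ of the rank of $x_i$ in the order that $D$ provides on $A_i$. Choose
$\beta>0$ so small that every Hamming ball of radius $\beta n$ in $A$ has at most
$2^{\eta n/2}$ elements. As $|A_i|\le m!$ and $r\le n$, this choice depends only on
$m$ and $\eta$.

For a uniformly random $x\in A$, Hoeffding's inequality gives
$$\Pr\bigl(|\sigma_D(x)-{\mathbb E}\sigma_D|>\beta n/2\bigr)
\le2\exp\bigl(-\beta^2n/(2\,m!^2)\bigr).$$
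If $c$ is small enough, at least half of $A$ avoids these events for all
$D\in\D$. From that half, choose greedily at least $2^{-\eta n}|A|$ elements with
pairwise Hamming distance greater than $\beta n$.

Suppose that $x\to_D y$ fails for two distinct chosen elements and some
$D\in\D$. Then $x_i$ has higher rank than $y_i$ whenever $x_i\ne y_i$. So
$\sigma_D(x)-\sigma_D(y)>\beta n$, which is impossible.
\qed

Cut $P_n$ into paths on $m$ vertices and at most one shorter path, and recall
that $\tau(P_m)\ge\phi^{m-1}$. Since $m$ and $\eta$ are arbitrary, we obtain
\begin{equation}\label{eq:phi}
N(\D)\ge\phi^{\,n-o(n)}\quad\hbox{for any $2^{o(n)}$ orientations of $P_n$.}
\end{equation}
Thus the bound that \cite{B} proves for one orientation can be met for
subexponentially many at once. The gap between such families and the family of
all orientations is not special to the path.

\begin{thm}\label{thm:gap}
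Let $\HH$ be a hyperfinite class of connected bipartite graphs with degrees at
most $\Delta$. There is a $c>0$ such that, for all large $n$, every $n$--vertex
graph $H\in\HH$ and every family $\D$ of at most $2^{cn}$ orientations of $H$
satisfy
$$N(\D)\ge2^{cn}NN(H).$$
\end{thm}

\proof
If $n>\Delta^2+1$, every vertex of $H$ has another vertex at distance three, and
so is an end of an induced $P_4$. Hence $p_4(H)\ge n/2$. Put
$$\alpha=\frac{\log(25/24)}{4\cdot16^\Delta},\qquad
\gamma=\min\left\{\frac\alpha3,\frac1{12\Delta^2}\right\}.$$
Delete at most $\gamma n$ edges to get a graph $G$ with components $G_i$ of bounded
size. An edge lies in at most $3\Delta^2$ copies of $P_4$, so $p_4(G)\ge n/4$. Apply
Lemma~\ref{lem:vol} to each component, and then Lemma~\ref{lem:upper}:
$$\prod_i\tau(G_i)\ge\frac{2^{\alpha n}}{\vol(G)}\ge2^{(\alpha-\gamma)n}NN(H).$$
Now apply Proposition~\ref{prop:many}, with $\eta=\alpha/3$, to the restrictions of
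the orientations to $G$. Decrease its constant $c$, if necessary, so that
$c\le\alpha/3$.
\qed

Already for $|\D|=1$ this extends the separation theorem of \cite{B} from the
path to all these graphs, for instance to trees of bounded degree.

\medskip
\noindent{\bf Remark}
\medskip

The estimate of Theorem~\ref{thm:main} fails for some families of $2^{\eps n}$
orientations of the path, however small $\eps>0$ is. Let $0<\eps<1$ and
$m=\lfloor\eps n\rfloor$. Fix an orientation $D_0$ of the path on $[n-m]$, and let
$\D$ consist of its $2^m$ extensions to $[n]$. By Theorem~\ref{thm:main} for the
single digraph $D_0$, and by (\ref{eq:phi}) for the last $m$ vertices, every
$D\in\D$ has
$$N(D)\ge2^{-o(n)}\kappa(D_0)\,\phi^m.$$
On the other hand, take a common code and order the positions at random. Keep
the permutations in which the positions of $n-m,\dots,n$ go alternately up and
down, starting with up. The expected proportion kept is $\vol(P_{m+1})$. No two
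kept permutations $x,y$ swap the ends of one of the last $m$ edges, so these edges
can be oriented against all the pairs $(x(i),y(i))$. Hence $x\to_{D_0}y$. It
follows that
$$N(\D)\le\frac{\kappa(D_0)}{\vol(P_{m+1})}
\le2^{o(n)}\left(\frac{\pi}{2\phi}\right)^m\min_{D\in\D}N(D),$$
and $\pi<2\phi$.

\section{Tournaments and other digraphs}

Without hyperfiniteness we cannot cut the vertex set into blocks, but we can
still cut the set of positions. Call a set of vertices {\em transitive} if it can
be ordered so that each vertex sends an arc to all the later ones.

\begin{thm}\label{thm:any}
Fix $0<\eps<1$. Let $\D$ be a family of at most $n^{1-\eps}$ digraphs on $[n]$, each
of which has a partition into at most $q\le n$ transitive sets. Then, for every
integer $m$ with $n/2\le m\le n$,
$$N(\D)\ge2^{-o(n)}\,\frac{n!}{(n-m)!\,q^m}.$$
\end{thm}

\proof
Put $b=\lceil\log^2n\rceil$, $T=\lfloor m/b\rfloor$ and $W_t=[n]^b$. For $D\in\D$, let
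$h_{D,t}$ record the transitive set containing each of the $b$ entries, together
with the sum of the ranks of the entries within their sets. This takes at most
$Q=q^bbn$ values. If two distinct strings have the same value, then each has the
smaller rank in some coordinate, so there are arcs of $D$ in both directions.

For large $n$ we have $|\D|\le T^{1-\eps/2}$. Proposition~\ref{prop:sphere} divides
$[n]^{Tb}$ into at most $Q^{T+T^{1-\delta}}\le q^m2^{o(n)}$ classes. At least
$n^{-b}\,n!/(n-m)!$ strings have distinct entries. Take the class containing the
most of them, and extend each of these to a permutation.
\qed

A tournament on $r$ vertices has a transitive set of size at least $\log r$.
Removing such sets until fewer than $n/\log^2n$ vertices remain shows that
$q=(1+o(1))n/\log n$ works for all tournaments on $[n]$. Taking $m=n$, any
$n^{1-\eps}$ tournaments have a common code of size
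$$\bigl((1/e-o(1))\log n\bigr)^n.$$
By contrast, a common code for all tournaments is pairwise robustly different
for the complete graph. Such a set has at most $2^{n-1}$ members, by a theorem of
Lindzey \cite{L}.

For arbitrary digraphs, the exponent $1-\eps$ cannot be replaced by 1. Let $n\ge4$
be even. Taking $q=m=n/2$ shows that any $n^{1-\eps}$ digraphs, each containing an
oriented perfect matching, have a common code of size $(2/\sqrt e)^{n-o(n)}$. But
a 1--factorization of the complete graph gives $2n-2\ge n+1$ oriented perfect
matchings with no arc in common. An ordered pair of permutations produces at
most $n$ arcs, so any $n+1$ of these matchings have $N(\D)=1$.

Two questions remain. Does the estimate of Theorem~\ref{thm:main} hold for any
$2^{o(n)}$ orientations of the path, or at least for any $n^2$ of them? And does
it hold for three oriented perfect matchings whose union is an expander? Our
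methods answer neither.

\end{document}
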